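# Hiding an Infection Source Behind a Decoy: Sharp Trade-offs in Networks Excluding a Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection source can hide by making the infected set a ball around another node, which we call a decoy. We ask how much this loses against the best possible strategy, when the source must infect $m$ nodes within $t$ steps and the network administrator may apply any estimator to one snapshot. In a planar network, or any network excluding a fixed minor, a decoy strategy computed by linear programming loses a factor $O(k)$ in detection probability and $O(l)$ in infection size whenever $\binom{k+l}{k}>t$. This requires that the reduced size target either exceeds the size of every ball of radius less than $t/2$, or is met by every ball of radius $\lceil t/2\rceil$. In the worst case over planar networks and priors, the trade-off is optimal up to constant factors, so the balanced loss is $\Theta(\log t)$. For arbitrary targets, the same guarantee holds if the decoy strategy is given $3t/2+O(1)$ steps, and the factor $3/2$ cannot be lowered. In unrestricted networks, the corresponding factor is exactly $2$.

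## I. Introduction

The origin of a rumor or computer virus can often be estimated from one snapshot of the infected nodes, because it tends to lie near their center [1], [2]. A source that controls the spreading can defend itself by shaping the infected set. The defense costs it reach, since the infected set must be one that other nodes could also have produced in the same time.

Luo, Tay and Leng [3] modeled this conflict as a hide and seek game. Their administrator probes the nodes near a Jordan center of the infected set. Their dominant infection strategy (DIS) maximizes the infection size in a tree, subject to a safety margin from that center. They left other estimators for future work, and regarded theoretical results for networks with cycles as unlikely. Fanti *et al.* [4], [5] introduced adaptive diffusion, proved that it obfuscates the source perfectly in regular trees and the square grid, and analyzed it in Galton–Watson trees. Rácz and Richey [6] determined its trade-off between obfuscation and local spreading in regular trees.

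These two strategies were designed against different opponents, but in a tree both infect a ball around a false center. In a network with cycles, there can be exponentially many maximal infected sets that several nodes could have produced, and most of them are not balls. We therefore ask: *is a single false center close to the best disguise, even against an unrestricted administrator?* To the best of our knowledge, this question has not been studied.

We compare decoy strategies with the optimal strategy in the same network, for one snapshot at a known deadline $t$. Our contributions are as follows.

1. In networks excluding a fixed minor, decoys lose a factor $O(k)$ in detection probability and $O(l)$ in size whenever $\binom{k+l}{k}>t$, provided the reduced target is large or small in the sense of Definition 2. The losses do not depend on the number of nodes, their degrees, the prior or the probing budget. One linear program gives the strategies of both players.
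2. For the remaining targets, the same guarantee holds with deadline $6\lceil t/4\rceil$.
3. We construct planar networks and priors showing that the binomial condition is necessary up to constant factors in $k$ and $l$, and that the slowdown $3/2$ is necessary for arbitrary targets.
4. In unrestricted networks, doubling the deadline removes all loss, while any shorter deadline allows unbounded losses.

Our main tool is a theorem on distances. Suppose a minor is excluded and every sender is within distance $t$ of every receiver. If $\binom{k+l}{k}>t$, then one node relays an $\Omega(1/k)$ fraction of the senders to an $\Omega(1/l)$ fraction of the receivers within distance $t$.

The closest earlier results concern one set of nodes. Chepoi, Estellon and Vaxès [7] covered every planar graph of diameter $2R$ by boundedly many balls of radius $R$, and Bousquet *et al.* [8] extended this to a packing–covering theorem for balls in graphs excluding a minor. With two sets, our construction shows that no constant bound holds. Portals on shortest-path separators [9] provide relays in planar graphs with stretch $1+\varepsilon$ and a loss polynomial in $1/\varepsilon$. Our loss at that stretch is $O(\log(1/\varepsilon))$, and we also treat exact distances.

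We use random sampling in the manner of Clarkson and Shor [10], and Lemma 2(b) adapts the median-vertex argument of [8]. Weighted grids are an established source of planar lower bounds [11], [12]. Ours takes its weights from Pascal's triangle.

Section II gives the model, and Section III derives strategies for the two players. Section IV treats networks excluding a minor, Section V gives the converses, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $G=(V,E)$ be a finite connected graph with hop distance $d$, and let $B(u,r)=\{x:d(u,x)\le r\}$. Radii and deadlines are integers. The source is drawn from an arbitrary prior $\pi$ on $V$.

### A. Infection Source

As in [3], the source controls the infection rate of every edge, subject to a speed limit. We measure time so that the limit is one hop per step. Given a deadline $t\ge1$, a source $v$ can then produce the infected set $S$ if and only if $v\in S$ and every node of $S$ is within distance $t$ of $v$ in the induced subgraph $G[S]$. We write $C_t(S)$ for the set of all such $v$.

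An *infection strategy with target $m$ and deadline $t$* assigns to each $v$ with $\pi(v)>0$ a random set $S$ with $v\in C_t(S)$ and $|S|\ge m$. The target is a positive real number. We assume that $|B(v,t)|\ge m$ whenever $\pi(v)>0$, so that a strategy exists.

**Definition 1.** An infection strategy with deadline $t$ is a *decoy strategy* if each source $v$ always infects a ball $B(u,r)$ with $d(v,u)\le\min\{r,t-r\}$.

The source can produce such a ball by passing the infection along a shortest path to $u$, and from there outwards. In a tree, the DIS with safety margin $d_s$ is the case $d(v,u)=d_s$ and $r=t-d_s$. Adaptive diffusion in a regular tree, at an even time $t$, has $r=t/2$.

### B. Network Administrator

The administrator knows $G$, $\pi$, the target, the deadline and the infection strategy. It observes $S$ and probes at most $q$ nodes, chosen by any randomized rule, where $q\ge1$ is an integer. The *detection probability* is the probability that the source is probed.

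### C. Strategic Game

The source minimizes the detection probability and the administrator maximizes it. Let $P(m,t)$ be the value of this game, and let $D(m,t)$ be its value when the source is restricted to decoy strategies. Clearly $P(m,t)\le D(m,t)$. We look for reverse inequalities

$$D(m',T)\le\kappa\,P(m,t),\qquad m'\le m,\quad T\ge t. \tag{1}$$

We call $\kappa$ the detection loss, $m/m'$ the size loss, and $T/t$ the slowdown.

## III. Strategies for the Source and the Network Administrator

In this section, we reduce (1) to a covering property of $G$. Fix $m'\le m$ and $T\ge t$. For each node $u$, let $r_u$ be the least integer $r\in[T/2,T]$ with $|B(u,r)|\ge m'$, and set

$$A_u=B(u,T-r_u).$$

If there is no such $r$, set $A_u=\emptyset$. Since $T-r_u\le r_u$, every node of $A_u$ may use the ball $B(u,r_u)$ in a decoy strategy with deadline $T$. Also, $v\in A_v$ whenever $\pi(v)>0$.

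Let $\theta$ be the common value of the following dual linear programs:

$$\min\Big\{q\sum_u f_u+\sum_v z_v\ :\ f,z\ge0,\ \ z_v+\sum_{u:\,v\in A_u}f_u\ge\pi(v)\ \ \forall v\Big\},$$

$$\max\Big\{\sum_v\pi(v)\phi_v\ :\ 0\le\phi\le1,\ \ \sum_{v\in A_u}\phi_v\le q\ \ \forall u\Big\}.$$

Optimal solutions, which can be found in polynomial time, define two strategies.

**Strategy 1 (source).** The source $v$ picks a node $u$ with $v\in A_u$, with probability proportional to $f_u+z_v\mathbf 1_{u=v}$. It infects $B(u,r_u)$.

**Strategy 2 (administrator, with parameter $\kappa\ge1$).** On observing $S$, the administrator probes each $v\in C_t(S)$ with marginal probability $\phi_v/\kappa$.

**Lemma 1.** *Suppose that for every $S$ with $|S|\ge m$ and every probability distribution $\mu$ on $C_t(S)$,*

$$\max_u\mu(A_u)\ge1/\kappa. \tag{2}$$

*Then Strategy 1 has detection probability at most $\theta$ against every estimator. Strategy 2 can be implemented with $q$ probes, and has detection probability $\theta/\kappa$ against every infection strategy with target $m$ and deadline $t$. Hence $D(m',T)\le\theta\le\kappa P(m,t)$.*

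*Proof.* The weights used by $v$ in Strategy 1 sum to at least $\pi(v)$. The joint probability of source $v$ and center $u$ is therefore at most $f_u+z_u\mathbf 1_{u=v}$. Even an administrator who is told $u$ succeeds with probability at most $\sum_u(qf_u+z_u)=\theta$.

Now let $\Phi=\sum_{v\in C_t(S)}\phi_v$. If $\Phi>0$, then (2) applied to $\mu=\phi/\Phi$ on $C_t(S)$ gives $\Phi/\kappa\le q$. The marginals in Strategy 2 thus lie in $[0,1]$ and sum to at most $q$, so they are realized by a random set of at most $q$ nodes. The source always lies in $C_t(S)$, so it is probed with probability $\sum_v\pi(v)\phi_v/\kappa=\theta/\kappa$. ∎

All our positive results are proved by verifying (2), so each comes with these two strategies. We begin with two elementary cases.

**Theorem 1.** *(a) If $G$ is a tree, then $D(m,t)\le2P(m,t)$. (b) For every $G$, we have $D(m,2t)\le P(m,t)$.*

*Proof.* (a) The tree $G[S]$ has at most two Jordan centers, that is, nodes of minimum eccentricity. Let $R$ be that eccentricity. Take $v\in C_t(S)$ and let $u$ be the center nearest to it. The eccentricity of $v$ is $d(v,u)+R\le t$, and $d(v,u)\le R$. Thus $d(v,u)\le\min\{t-R,\lfloor t/2\rfloor\}$. Since $r_u\le\max\{R,\lceil t/2\rceil\}$, we obtain $v\in A_u$. So (2) holds with $\kappa=2$.

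(b) Any $u\in C_t(S)$ has $r_u=t$ and $A_u=B(u,t)\supseteq S\supseteq C_t(S)$. ∎

## IV. Decoy Strategies in a Network Excluding a Minor

In this section, $G$ has no $K_{h,h}$ minor, where $h\ge2$. This holds for planar networks with $h=3$, and for every network with no $K_h$ minor. Put

$$p=\frac1{h^2(h-1)^2},\qquad c=\frac{36}{p},\qquad \Lambda=\frac{T+1}{T-t+1}.$$

Throughout the section, $k$ and $l$ are positive integers with

$$\binom{k+l}{k}\ge\Lambda. \tag{3}$$

Three choices are useful:

- For $T=t$, take $k=l=\lceil\log_2(t+1)\rceil$.
- For $T=t$ and any $k$, take $l=\lceil k(t+1)^{1/k}\rceil$.
- For $T\ge(1+\varepsilon)t$, take $k=l=\lceil\log_2(1+1/\varepsilon)\rceil$.

### A. Existence of a Common Relay

Perturb the edge lengths slightly, so that any two nodes $x,y$ are joined by a unique shortest path $\Pi(x,y)$, which also has the minimum number of hops. Every subpath of such a path is again such a path. The perturbation serves only to select these paths, and $d$ remains the hop distance. The following lemma is proved in Appendix A.

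**Lemma 2.** *Let $X,Y$ be independent random nodes, and let $(X',Y')$ be an independent copy of $(X,Y)$.*

*(a) The paths $\Pi(X,Y)$ and $\Pi(X',Y')$ share a node with probability at least $2p$.*

*(b) Suppose the nodes of each possible path $\Pi(x,y)$ are covered by an initial segment of length at most $a$ and a final segment of length at most $b$. Call the inner ends of these segments the cut points of the path. With probability at least $p$, some cut point $w$ of $\Pi(X,Y)$ satisfies $d(X',w)\le a$ or $d(Y',w)\le b$.*

**Theorem 2.** *Let $G$ have no $K_{h,h}$ minor, let $T\ge t$, and assume (3). Let $\mu,\nu$ be probability distributions on $V$ with $d(x,y)\le t$ whenever $\mu(x)\nu(y)>0$. Then there are a node $u$ and an integer $a\in[0,T]$ such that*

$$\mu(B(u,a))\ge\frac1{ck},\qquad \nu(B(u,T-a))\ge\frac1{cl}.$$

The proof is in Appendix B, and its idea is as follows. We sample $\Theta(k)$ random paths as rows and $\Theta(l)$ as columns. A constant fraction of the row–column pairs meet. Switching from the row to the column at a meeting point gives a route with some time to spare. If there is no relay, the spare time at a meeting point is at least the sum of the spare times at the next points in its row and in its column. It therefore grows like the entries of Pascal's triangle, but it cannot exceed $T+1$.

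### B. Large and Small Targets

A relay need not be a usable decoy, because the source must itself belong to the infected ball. This causes no difficulty in two ranges of targets.

**Definition 2.** A target $m'$ is *large for $T$* if every ball of radius less than $T/2$ has fewer than $m'$ nodes. It is *small for $T$* if every ball of radius $\lceil T/2\rceil$ has at least $m'$ nodes.

Large targets are those that no ball growing at less than half the maximum speed can meet. If the size of a ball depends only on its radius, as in a toroidal grid, then every target is large or small.

**Theorem 3.** *Let $G$ have no $K_{h,h}$ minor, let $T\ge t$, and assume (3). If $m'\le m/(cl)$ is large or small for $T$, then*

$$D(m',T)\le ck\,P(m,t).$$

*Proof.* We verify (2) for a given $S$ and $\mu$.

Suppose $m'$ is large. Apply Theorem 2 with $\nu$ uniform on $S$. Then $|B(u,T-a)|\ge m'$, so $T-a\ge T/2$ by largeness. It follows that $r_u\le T-a$ and $A_u\supseteq B(u,a)$. Hence $\mu(A_u)\ge1/(ck)$.

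Suppose $m'$ is small. Then $A_w=B(w,\lfloor T/2\rfloor)$ for every $w$. Any two nodes of $C_t(S)$ are within distance $t\le2\lfloor t/2\rfloor+1$. We can therefore apply Lemma 2(b) with $X,Y\sim\mu$ and $a=b=\lfloor t/2\rfloor$. A union bound over the two cut points and the two nodes $X',Y'$ gives a node $w$ with $\mu(A_w)\ge p/4\ge1/(ck)$. ∎

### C. Arbitrary Targets

For the other targets, we use the fact that the nodes on the way to the relay are infected too. They must therefore be within distance $t$ of every possible source. This lets us find a second center closer to the sources. The proof is in Appendix C.

**Theorem 4.** *Let $G$ have no $K_{h,h}$ minor, let $T\ge t$, and assume (3). For every target $m$,*

$$D\Big(\frac m{cl},\ 6\Big\lceil\frac T4\Big\rceil\Big)\le c^2k\,P(m,t).$$

In particular, for fixed $h$, a deadline of $6\lceil t/4\rceil$ suffices to make both losses $O(\log t)$.

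## V. Limits of Decoy Strategies

We now show that the binomial condition and the slowdowns $3/2$ and $2$ cannot be improved. Each construction uses a prior that is uniform on a subset of the nodes. The proof is in Appendix D.

**Theorem 5.** *Let $q=1$ and $T\ge t$, and let $K,L,n\ge2$ be integers.*

*(a) If $t\ge4(K+L)(T-t+1)\binom{K+L}{K}$, there are a planar network, a prior and a target $m$ such that $2m/L$ is large for $T$ and*

$$P(m,t)=1/K,\qquad D(2m/L,T)=1.$$

*(b) If $4$ divides $t$ and $T<3t/2$, there are a planar network, a prior and a target $m$ such that*

$$P(m,t)=1/n,\qquad D(m/n,T)=1.$$

*(c) If $T<2t$, there are a network, a prior and a target $m$ such that $m/n$ is large for $T$ and $D(m/n,T)\ge nP(m,t)$.*

Part (b) also shows that the restriction on targets in Theorem 3 cannot be dropped. Part (a) gives a converse to (3).

**Corollary 1.** *Fix $T\ge t$ and $\kappa,\beta\ge1$. Suppose that $D(m/\beta,T)\le\kappa P(m,t)$ in every planar instance in which $m/\beta$ is large for $T$. Then (3) holds with $k=3(\lfloor\kappa\rfloor+1)$ and $l=3\lceil2\beta\rceil$.*

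*Proof.* Let $K=k/3$, $L=l/3$ and $b=\binom{K+L}{K}$, so that $b\ge\max\{6,K+L\}$. Since $K>\kappa$ and $m/\beta\ge2m/L$, the instance of Theorem 5(a) would violate the hypothesis. Hence the condition of that part fails, and

$$\Lambda=1+\frac{t}{T-t+1}<1+4(K+L)b\le b^3\le\binom{3K+3L}{3K}.\qquad∎$$

Consider planar networks and large targets, with no slowdown. The best common value of the two losses is then $\Theta(\log t)$. Keeping the detection loss bounded forces a size loss that is polynomial in $t$.

## VI. Conclusion

We have measured the cost of hiding behind one decoy, against an arbitrary estimator that sees one snapshot at a known deadline. The table gives the asymptotic slowdown that is necessary and sufficient, in the worst case, for losses that do not depend on the size of the network.

| Networks | Large targets | All targets | Losses achieved |
|---|---|---|---|
| Trees | $1$ | $1$ | $2$ in detection, none in size |
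| Planar, or no $K_{h,h}$ minor for fixed $h\ge3$ | $1$ | $3/2$ | $O(k)$ and $O(l)$ if $\binom{k+l}{k}>t$ |
| Unrestricted | $2$ | $2$ | none |

We have not optimized the dependence on $h$, and we do not know whether the losses in Theorem 4 must grow with $t$ at slowdown $3/2$. It also remains to compare decoys with optimal strategies when the observation time is unknown to the source.

## Appendix A: Proof of Lemma 2

(a) Take any nodes $x_1,\dots,x_h,y_1,\dots,y_h$, with repetitions allowed, and write $\Pi_{ij}=\Pi(x_i,y_j)$. We claim that some $\Pi_{ij}$ and $\Pi_{i'j'}$ with $i\ne i'$ and $j\ne j'$ share a node.

Suppose not. Let $R_j$ be the set of nodes lying on at least two of $\Pi_{1j},\dots,\Pi_{hj}$. It contains $y_j$. By uniqueness of the paths, it meets each $\Pi_{ij}$ in a final segment, so it is connected.

A node of $R_j$ lies on no $\Pi_{i'j'}$ with $j'\ne j$, since one of its two row indices differs from $i'$. In particular, the sets $R_j$ are disjoint and contain no $x_i$.

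The set $Q_i=\bigcup_j(\Pi_{ij}\setminus R_j)$ is therefore nonempty and connected, and it is disjoint from and adjacent to every $R_j$. A node common to $Q_i$ and $Q_{i'}$, with $i\ne i'$, would lie on $\Pi_{ij}$ and $\Pi_{i'j}$ for one $j$. It would then lie in $R_j$, which is impossible. Contracting these $2h$ sets gives a $K_{h,h}$ minor, and the claim follows.

Now draw the $x_i$ and $y_j$ independently from the laws of $X$ and $Y$. There are $h^2(h-1)^2/2=1/(2p)$ unordered pairs of paths with $i\ne i'$ and $j\ne j'$. Each has the same probability of meeting, so the union bound proves (a).

(b) A common node $g$ lies on a segment of $\Pi(X,Y)$ with cut point $w$, and on a segment of $\Pi(X',Y')$ with cut point $w'$. By (a) and symmetry, with probability at least $p$ these can be chosen with $d(g,w)\le d(g,w')$. The outer end $z\in\{X',Y'\}$ of the second segment then satisfies

$$d(z,w)\le d(z,g)+d(g,w')=d(z,w').$$

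This is at most $a$ for the initial segment and at most $b$ for the final one. ∎

## Appendix B: Proof of Theorem 2

Put $\alpha=1/(ck)$ and $\beta=1/(cl)$, and suppose that no pair $(u,a)$ satisfies the conclusion. For each node $w$, define

$$N_\mu(w)=\{x:\mu(B(w,d(w,x)))<\alpha\},\qquad N_\nu(w)=\{y:\nu(B(w,d(w,y)))<\beta\}.$$

Each of these sets is empty or a ball around $w$. Moreover, $\mu(N_\mu(w))<\alpha$ and $\nu(N_\nu(w))<\beta$. Our supposition gives

$$x\notin N_\mu(w),\ \ y\notin N_\nu(w)\quad\Longrightarrow\quad d(x,w)+d(w,y)\ge T+1, \tag{4}$$

since otherwise $u=w$ and $a=d(x,w)$ would satisfy the conclusion. We derive a contradiction in four steps.

**Step 1: Two random paths often have a junction.** Let $(X,Y)$ and $(X',Y')$ be independent with law $\mu\times\nu$. A *junction* from the first pair to the second is a node $w\in\Pi(X,Y)\cap\Pi(X',Y')$ such that

$$X\in N_\mu(w),\qquad Y'\in N_\nu(w),\qquad d(X,w)+d(w,Y')\le t.$$

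We show that a junction exists with probability at least $p-\alpha-\beta$.

Let $E_\mu$ be the event that some common node $w$ has $X,X'\in N_\mu(w)$. Suppose this happens with $d(X',w)\le d(X,w)$. Among the nodes $z$ of $\Pi(X,Y)$ with $X\in N_\mu(z)$, take the one farthest from $X$. Then

$$d(X',z)\le d(X',w)+d(w,z)\le d(X,z),$$

so $X'\in N_\mu(z)$. Since $z$ depends only on $(X,Y)$, this has probability at most $\alpha$. By symmetry, $\Pr(E_\mu)\le2\alpha$. The corresponding event $E_\nu$ for $Y,Y'$ has probability at most $2\beta$.

By Lemma 2(a), with probability at least $2(p-\alpha-\beta)$ the paths have a common node $w$ and neither event occurs. One of $X,X'$ then lies outside $N_\mu(w)$. Suppose it is $X'$.

Since $w$ lies on a path of length at most $t$ from $X'$ to $Y'$, (4) gives $Y'\in N_\nu(w)$. As $E_\nu$ fails, $Y\notin N_\nu(w)$. Applying (4) to the other path gives $X\in N_\mu(w)$. Hence $d(X,w)<d(X',w)$, and so $d(X,w)+d(w,Y')\le t$. Thus $w$ is a junction from the first pair to the second.

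If instead $X\notin N_\mu(w)$, we get a junction from the second pair to the first. The claimed bound follows by symmetry.

**Step 2: There is an array with many good cells.** Let $\lambda=9/p$, which is an integer, and put $K=\lambda k$ and $L=\lambda l$. Then $K\alpha=L\beta=1/4$ and $\alpha+\beta\le p/18$.

Draw $K$ row pairs $(X_i,\tilde Y_i)$ and $L$ column pairs $(\tilde X_j,Y_j)$ independently from $\mu\times\nu$. If there is a junction from row pair $i$ to column pair $j$, choose one, $w_{ij}$, by a rule depending only on those two pairs. Call the cell $(i,j)$ *good* if $w_{ij}$ exists and

$$X_{i'}\notin N_\mu(w_{ij})\ \ \forall i'\ne i,\qquad Y_{j'}\notin N_\nu(w_{ij})\ \ \forall j'\ne j.$$

By Step 1 and independence, a cell is good with probability at least

$$(p-\alpha-\beta)(1-K\alpha-L\beta)\ge\frac{17p}{36}.$$

The expected number of good cells is thus at least $\frac{17}{36}p\lambda^2kl=\frac{17}{4}\lambda kl$. Fix an outcome with more than $4\lambda kl$ good cells.

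**Step 3: The spare times satisfy Pascal's inequality.** For a good cell, put

$$\sigma_{ij}=T+1-d(X_i,w_{ij})-d(w_{ij},Y_j)\in[T-t+1,\ T+1].$$

Order the good cells of row $i$ by increasing $d(X_i,w_{ij})$, and those of column $j$ by increasing $d(Y_j,w_{ij})$. Break ties arbitrarily.

Write $w=w_{ij}$. If $(i,j')$ is the successor of $(i,j)$ in its row, then $w$ lies on a shortest path from $X_i$ to $w_{ij'}$. The triangle inequality gives

$$\sigma_{ij'}\le T+1-d(X_i,w)-d(w,Y_{j'}). \tag{5}$$

Similarly, if $(i',j)$ is the successor in the column, then

$$\sigma_{i'j}\le T+1-d(X_{i'},w)-d(w,Y_j). \tag{6}$$

Since $Y_j\in N_\nu(w)$ and $Y_{j'}\notin N_\nu(w)$, (5) shows that $\sigma$ decreases along every row. In the same way, (6) shows that it decreases along every column. If both successors exist, we add (5) and (6) and apply (4) to $X_{i'}$ and $Y_{j'}$. This yields

$$\sigma_{ij'}+\sigma_{i'j}\le\sigma_{ij}. \tag{7}$$

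**Step 4: Counting.** Let $\Gamma$ be the set of good cells having both successors. At most $K+L\le2\lambda kl$ good cells are excluded, so $|\Gamma|>2\lambda kl$.

For $e=(i,j)\in\Gamma$, put $\xi_e=\sigma_{ij'}/\sigma_{ij}$ and $\eta_e=\sigma_{i'j}/\sigma_{ij}$. The successive ratios along a row are at most $1$, and their product is at least $1/\Lambda$. The same holds along a column. Therefore

$$\prod_{e\in\Gamma}\xi_e\ge\Lambda^{-K},\qquad\prod_{e\in\Gamma}\eta_e\ge\Lambda^{-L}.$$

Let $b=\binom{k+l}{k}$. By (7) and the binomial theorem, $b\,\xi_e^{\,l}\eta_e^{\,k}\le(\xi_e+\eta_e)^{k+l}\le1$. Multiplying over $\Gamma$ and using (3), we obtain

$$b^{|\Gamma|}\le\Lambda^{lK+kL}=\Lambda^{2\lambda kl}\le b^{2\lambda kl}.$$

Since $b\ge2$, this contradicts $|\Gamma|>2\lambda kl$. ∎

## Appendix C: Proof of Theorem 4

Let $s=\lceil T/4\rceil$, and define $r_u$ and $A_u$ for the target $m'=m/(cl)$ and the deadline $6s$. We verify (2) for a given $S$ and $\mu$.

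The graph $H=G[S]$ is connected and has no $K_{h,h}$ minor. Apply Theorem 2 within $H$, with $\nu$ uniform on $S$. We obtain $u$ and $a$ such that $\mu(B_H(u,a))\ge1/(ck)$ and the set $S'=B_H(u,T-a)$ has at least $m'$ nodes.

If $a\le3s$, then $6s-a\ge\max\{3s,T-a\}$. So $r_u\le6s-a$ and $A_u\supseteq B(u,a)$, which proves (2).

Suppose $a>3s$, and let $\mu'$ be $\mu$ conditioned on $B_H(u,a)$. For $z$ in the support of $\mu'$, fix a shortest path in $H$ from $z$ to $u$. Let $y(z)$ be its node at distance $\min\{2s,d_H(z,u)\}$ from $z$. Then $d(y(z),u)\le a-2s$, so

$$S'\subseteq B(y(z),T-2s)\subseteq B(y(z),2s). \tag{8}$$

Since $y(z)\in S$, it is within distance $t\le4s$ of every node of $C_t(S)$.

Apply Lemma 2(b) in $G$, with $X\sim\mu'$ and $Y=y(Z)$ for an independent $Z\sim\mu'$. Cut $\Pi(X,Y)$ at the single node $w$ at distance $\min\{s,d(X,Y)\}$ from $Y$. The two segments have lengths at most $3s$ and $s$.

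With probability at least $p$, either $d(X',w)\le3s$ or $d(y(Z'),w)\le s$. The second alternative implies $d(Z',w)\le3s$. Hence some value of $w$ has $\mu'(B(w,3s))\ge p/2$.

By (8), this node also satisfies $S'\subseteq B(w,3s)$. Thus $r_w=3s$ and $A_w=B(w,3s)$, and

$$\mu(A_w)\ge\frac{p}{2ck}\ge\frac1{c^2k}.\qquad∎$$

## Appendix D: Proof of Theorem 5

Each construction starts from a connected graph $G_0$ that contains all possible sources. We attach a pendant path of $T$ edges, called a *whisker*, to every node of $G_0$. We may also attach *bundles* of new leaves to nodes of $G_0$. The whiskers reveal the location of a decoy.

**Lemma 3.** *Suppose a source $v\in G_0$ infects $B(u,r)$ in a decoy strategy with deadline $T$. The infected set determines a node $u_0\in G_0$ such that $d(v,u_0)\le T/2$ and*

$$d(v,u_0)+d(u_0,x)\le T\quad\text{for every infected }x. \tag{9}$$

*Proof.* Let $u_0$ be the node of $G_0$ nearest to $u$, and let $j=d(u,u_0)$. Then $d(v,u)=d(v,u_0)+j\le\min\{r,T-r\}$, which gives both inequalities. Count each whisker together with its root. The whisker of $u_0$ has at least $r-j+1$ infected nodes, and every other whisker has at most $r-j$. So $u_0$ can be read off from the infected set. ∎

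### Proof of Theorem 5(a)

**Step 1: Construction.** Let $\delta=T-t+1$ and $W=\delta\binom{K+L}{K}$, so that $t\ge4(K+L)W$. For $1\le i\le K$ and $1\le j\le L$, put

$$a_{ij}=W(K+j-i),\qquad \psi_{ij}=\delta\left[\binom{K-i+L-j}{K-i}-1\right].$$

Then $0\le\psi_{ij}<W$, and $\psi$ is non-increasing in each index. By Pascal's rule, $\psi_{ij}-\psi_{i+1,j}$ is non-increasing in $j$, and

$$\psi_{ij}=\psi_{i+1,j}+\psi_{i,j+1}+\delta\qquad(i<K,\ j<L). \tag{10}$$

The graph $G_0$ consists of grid nodes $g_{ij}$ and the following internally disjoint paths:

- a path of length $W$ from $g_{ij}$ to $g_{i,j+1}$;
- a path of length $W+\psi_{ij}-\psi_{i+1,j}$ from $g_{ij}$ to $g_{i+1,j}$;
- a pendant path of length $a_{i1}$ from $g_{i1}$ to a new node $v_i$;
- a pendant path of length $t-a_{1j}-\psi_{1j}-1$ starting at $g_{1j}$.

At the far end of the $j$th path of the last kind, attach a bundle of $M$ leaves, and let $x_j$ denote any of them. Choose $M$ larger than the number of nodes outside the bundles, whiskers included. The network is planar. Let $\pi$ be uniform on $v_1,\dots,v_K$, and let $m=LM$.

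**Step 2: Distances.** Among the monotone routes between two grid nodes, a shortest one makes all its vertical moves in the column of largest index. A non-monotone route uses at least two more grid edges, so it is longer. Hence, with $J=\max\{j,j'\}$,

$$d(g_{ij},g_{i'j'})=W(|i-i'|+|j-j'|)+|\psi_{iJ}-\psi_{i'J}|.$$

Adding the pendant paths gives

$$d(v_{i'},g_{ij})\ \begin{cases}=a_{ij}+\psi_{ij}-\psi_{i'j},& i'\ge i,\\ \ge a_{ij}+2W,& i'<i,\end{cases}\qquad d(g_{ij},x_{j'})\ \begin{cases}=t-a_{ij}-\psi_{ij'},& j'\ge j,\\ >t-a_{ij}+W,& j'<j.\end{cases}$$

If $i'<i$ or $j'<j$, these two distances sum to more than $t+W>T$. If $i'>i$ and $j'>j$, then by (10) and monotonicity they sum to at least $t+\delta>T$. We have shown:

$(*)$ *If a walk of length at most $T$ from $v_{i'}$ to $x_{j'}$ visits $g_{ij}$, then $i'=i$ or $j'=j$.*

**Step 3: The unrestricted game.** The route through $g_{ij}$ shows that $d(v_i,x_j)\le t$. Every node of $G_0$ outside the pendant paths to the bundles is within distance $W(3K+L)\le t$ of each $v_i$. So all $K$ sources can infect the same set, namely $G_0$ together with all the bundles. Therefore $P(m,t)=1/K$.

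Each leaf $x_j$ is at distance more than $t-W(K+L)\ge3t/4$ from the grid. Different bundles are thus more than $3t/2\ge T$ apart. Any set of at least $2M$ nodes meets two bundles, so $2M=2m/L$ is large for $T$.

**Step 4: Decoys.** Suppose that distinct sources $v_i,v_{i'}$ can use the same ball of at least $2M$ nodes. The ball contains leaves $x_j,x_{j'}$ with $j\ne j'$. By Lemma 3, there is one node $u_0$ for which (9) holds for all four source–leaf pairs.

If $u_0$ lies on a pendant path, all four walks through $u_0$ visit the grid node at which that path is attached. One of the four pairs matches neither the row nor the column of this node, contradicting $(*)$.

Otherwise $u_0$ lies on a subdivided grid edge, possibly at one of its ends. A shortest path from $v_i$ to $u_0$ visits an end of this edge. It extends to walks of length at most $T$ to both $x_j$ and $x_{j'}$, so by $(*)$ that end is in row $i$. In the same way, the edge has an end in row $i'$, an end in column $j$ and an end in column $j'$. This is impossible, since its two ends share a row or a column.

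The infected ball therefore determines the source, and $D(2m/L,T)=1$. ∎

### Proof of Theorem 5(b)

Write $t=4s$. To form $G_0$, take nodes $o,o',v_1,\dots,v_n$. Join each $v_i$ to $o$ by a path of length $s$, and to $o'$ by a path of length $3s$. Add a pendant path of length $s-1$ at $o'$.

Attach a bundle of $m$ leaves to the far end of the pendant path, where $m/n$ exceeds the number of all other nodes, whiskers included. The network is planar. Let $\pi$ be uniform on the $v_i$.

Every node on the paths between $o$ and $o'$ lies on a cycle of length $8s$ through $v_i$. The leaves of the bundle are at distance $4s$ from $v_i$. Hence every source can infect $G_0$ together with the bundle, and $P(m,t)=1/n$.

A ball of at least $m/n$ nodes contains a leaf $x$ of the bundle. Suppose $v_i$ uses it, and take $u_0$ from Lemma 3. A shortest path from $v_i$ to $u_0$ avoids $o'$, because its length is at most $T/2<3s$. It also avoids $o$, because otherwise (9) would give

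$$T\ge d(v_i,o)+d(o,x)=s+5s=3t/2.$$

So $u_0$ lies in the component of $G_0-\{o,o'\}$ containing $v_i$, and this identifies the source. ∎

### Proof of Theorem 5(c)

Let $N=3t^2n$. Let $G_0$ have node set $\{1,\dots,N\}^t$, with two nodes adjacent if they differ in exactly one coordinate. Let $\pi$ be uniform on $G_0$, and let $m=N^t$. Since $G_0$ has diameter $t$, every source can infect exactly $G_0$. Thus $P(m,t)=N^{-t}$.

A ball of radius $t-1$ in $G_0$ has at most $tN^{t-1}$ nodes, since each of them agrees with the center in some coordinate. With whiskers, any ball of radius at most $t-1$ has at most

$$(T+1)\,tN^{t-1}\le2t^2N^{t-1}<m/n$$

nodes. In particular, $m/n$ is large for $T$.

A decoy ball with at least $m/n$ nodes therefore contains a node at distance at least $t$ from $u_0$. By (9), the source is within distance $T-t\le t-1$ of $u_0$. Probing a uniformly random node of $G_0$ within distance $t-1$ of $u_0$ succeeds with probability at least $1/(tN^{t-1})\ge nN^{-t}$. ∎

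## References

[1] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, 2011.

[2] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample-path-based approach," *IEEE/ACM Trans. Netw.*, 2016.

[3] W. Luo, W. P. Tay and M. Leng, "Infection spreading and source identification: A hide and seek game," arXiv:1504.04796.

[4] G. Fanti, P. Kairouz, S. Oh and P. Viswanath, "Spy vs. spy: Rumor source obfuscation," *Proc. ACM SIGMETRICS*, 2015; arXiv:1412.8439.

[5] G. Fanti, P. Kairouz, S. Oh, K. Ramchandran and P. Viswanath, "Hiding the rumor source," *IEEE Trans. Inf. Theory*, 2017; arXiv:1509.02849.

[6] M. Z. Rácz and J. Richey, "Rumor source detection with multiple observations under adaptive diffusions," arXiv:2006.11211.

[7] V. Chepoi, B. Estellon and Y. Vaxès, "Covering planar graphs with a fixed number of balls," *Discrete Comput. Geom.*, 2007.

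[8] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller and F. Pirot, "Packing and covering balls in graphs excluding a minor," *Combinatorica*, 2021; arXiv:2001.04517.

[9] M. Thorup, "Compact oracles for reachability and approximate distances in planar digraphs," *J. ACM*, 2004.

[10] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

[11] C. Gavoille, D. Peleg, S. Pérennes and R. Raz, "Distance labeling in graphs," *J. Algorithms*, 2004.

[12] A. Abboud and S. Dahlgaard, "Popular conjectures as a barrier for dynamic planar graph algorithms," *Proc. IEEE FOCS*, 2016; arXiv:1605.03797.
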